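# Well-Posedness and Proximal Iteration in Banach Spaces: The Exact Growth Condition in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, the proximal method with a constant parameter solves every well-posed inclusion generated by a maximal monotone operator. We determine what replaces this fact in infinite-dimensional $L_p$ spaces, $1<p<\infty$, $p\ne2$, for the classical resolvent defined through the duality mapping. For nondecreasing parameters $\lambda_n$, the method converges for all well-posed maximal monotone inclusions and all initial points if and only if
$$\sum_n\big[\lambda_n/(\lambda_1+\dots+\lambda_n)\big]^2=\infty .$$
Thus, $\lambda_n=\exp(n^\alpha)$ succeeds exactly when $\alpha\ge1/2$. If the series converges, some proximal sequence of an operator with a sharp unique zero tends to infinity. With a constant parameter, this happens already in a five-dimensional subspace of $L_p[0,2\pi]$. The results are applied to staircase iteration.

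**Key Words.** Well-posedness, maximal monotone operators, resolvents, duality mapping, proximal method, asymptotic regularity, staircase iteration.

## 1. Introduction

An inclusion $0\in Ax$ is well-posed if it has solutions and every sequence whose residuals tend to zero approaches the solution set. For such a problem, an algorithm converges as soon as it makes the residual small. Lemaire, Ould Ahmed Salem, and Revalski (Ref. 1) developed this idea for the well-posedness by perturbations of Zolezzi (Ref. 2). They proved that, for a maximal monotone operator in a suitably normed reflexive space, the inclusion is well-posed exactly when the fixed-point problem for the resolvent is. Iterating the resolvent means solving
$$0\in J(x_n-x_{n-1})+\lambda_nAx_n,\qquad n=1,2,\dots, \tag{1}$$
where $J$ is the duality mapping. However, their algorithmic application, the staircase proximal method, is confined to Hilbert spaces. There, the residuals of (1) tend to zero when $A$ has a zero and the parameters are constant (Rockafellar, Ref. 3), or more generally when $\sum\lambda_n^2=\infty$ (Brézis and Lions, Ref. 4).

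Outside Hilbert spaces, the resolvent need not be nonexpansive, and these arguments do not apply. The proximal method in reflexive spaces goes back to Kassay (Ref. 5). Kido (Ref. 6) studied a single resolvent step as the parameter tends to infinity, and Matsushita and Xu (Ref. 7) studied finite termination. General convergence theorems have been obtained by changing the method: one replaces $J(x_n-x_{n-1})$ by a Bregman term such as $Jx_n-Jx_{n-1}$ (Ref. 8), or one adds projection steps (Ref. 9). Iteration (1) is also an instance of the nonlinear proximal method of Luque (Ref. 10). Its finite-dimensional anisotropic form was analyzed by Laude and Patrinos (Ref. 11), who obtain subsequential convergence results from an inequality for the dual iterates. To our knowledge, it has not been determined for which parameters the unmodified method (1) solves all well-posed problems in $L_p$.

We answer this question for nondecreasing parameters. Put $t_n:=\lambda_1+\dots+\lambda_n$. In every infinite-dimensional $L_p$ space with $1<p<\infty$, $p\neq2$, the necessary and sufficient condition is
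$$\sum_{n=1}^\infty(\lambda_n/t_n)^2=\infty. \tag{2}$$
The condition does not depend on $p$, and it excludes both constant and polynomially growing parameters. When it holds, the residuals tend to their smallest possible value for every maximal monotone operator. When it fails, the iterates may escape to infinity at a positive speed, even under a very strong form of well-posedness.

Throughout, $X$ is a real reflexive, smooth, strictly convex Banach space with dual $X^*$ and pairing $\langle x^*,x\rangle$. The duality mapping $J:X\to X^*$ is the derivative of $\frac12\|\cdot\|^2$; it is a bijection. For maximal monotone $A:X\rightrightarrows X^*$, inclusion (1) has a unique solution $x_n$ (Refs. 12–13). The range of $A$ is denoted by $R(A)$. Always $1<p<\infty$, and $\mathbb T:=\mathbb R/2\pi\mathbb Z$ carries normalized Lebesgue measure.

Section 2 contains the definitions and two elementary lemmas. Criterion (2) is established in Section 3. Section 4 gives the finite-dimensional example, and Section 5 treats staircase iteration.

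## 2. Well-Posed Inclusions and Proximal Sequences

Let $\tilde A(\cdot,\pi)$ be maximal monotone operators indexed by a convergence space of parameters. Let $A=\tilde A(\cdot,\pi^*)$ and $S:=A^{-1}(0)$.

**Definition 2.1.** See Ref. 1. The inclusion for $A$ is well-posed by perturbations if $S\ne\emptyset$ and
$$\pi_n\to\pi^*,\quad d(0,\tilde A(z_n,\pi_n))\to0\quad\Longrightarrow\quad d(z_n,S)\to0 .$$
If $\tilde A$ does not depend on $\pi$, the inclusion is called well-posed.

**Definition 2.2.** A maximal monotone operator $A$ is sharp if, for some $\eta>0$, the set $A0$ contains every $z^*$ with $\|z^*\|\le\eta$.

For a sharp operator, monotonicity gives $\langle x^*,x\rangle\ge\eta\|x\|$ whenever $x^*\in Ax$. Hence,
$$d(0,Ax)\ge\eta,\qquad\text{for every }x\ne0. \tag{3}$$
So $S=\{0\}$, and every sequence with vanishing residuals is eventually zero. In particular, the inclusion is well-posed. It is also well-posed by the perturbations $\tilde A(x,\pi)=Ax-\pi$, $\pi\in X^*$, $\pi^*=0$.

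Given positive parameters $\lambda_n$, a sequence satisfying (1) is called a proximal sequence of $A$. We write
$$v_n:=(x_n-x_{n-1})/\lambda_n,\qquad r_n:=\|v_n\|.$$
Then (1) reads $-Jv_n\in Ax_n$, and we call $r_n$ the residual. The next fact is known; compare Refs. 4 and 11.

**Lemma 2.1.** Every proximal sequence satisfies $r_{n+1}^2\le\langle Jv_n,v_{n+1}\rangle$. In particular, $\{r_n\}$ is nonincreasing.

**Proof.** Monotonicity at $x_n$ and $x_{n+1}$ gives $\langle Jv_n-Jv_{n+1},v_{n+1}\rangle\ge0$. □

**Lemma 2.2.** Let $\{x_n\}_{n\ge0}\subset X$, let $v_n$ be defined as above, and suppose that, for some $\eta>0$,
$$M_{mn}:=\langle Jv_m-Jv_n,\,x_n-x_m\rangle\ge0,\qquad 1\le m<n, \tag{4}$$
$$\langle Jv_n,x_n\rangle\le-\eta\|x_n\|,\qquad n\ge1. \tag{5}$$
Then $\{x_n\}$ is a proximal sequence of a sharp maximal monotone operator.

**Proof.** By (4)–(5), the pairs $(x_n,-Jv_n)$, $n\geq1$, and $(0,z^*)$, $\|z^*\|\le\eta$, form a monotone set. Take any maximal monotone extension. □

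The number $\langle Jv,x\rangle$ is a directional derivative of $\frac12\|\cdot\|^2$. Therefore, (4)–(5) are preserved by linear isometric embeddings, and it suffices to verify them in a subspace.

## 3. Growth of the Parameters

**3.1. Sufficient Conditions.** The argument has two parts. If the residual does not tend to its smallest possible value, the direction of $v_n$ must turn by a fixed amount whenever $t_n$ is multiplied by a suitable constant. On the other hand, each turn reduces the residual. The following lemma measures this reduction. Recall that $X$ has modulus of convexity of power type $q$ if, for some $c>0$, all unit vectors satisfy $\|(u+u')/2\|\le1-c\|u-u'\|^q$.

**Lemma 3.1.** Suppose that $X$ has modulus of convexity of power type $q$, or that $X$ is a closed subspace of an $L_p$ space and $q=2$. For every $\epsilon>0$, there is $c>0$ such that all unit vectors $u_0,\dots,u_N$ with $\|u_0-u_N\|\ge\epsilon$ satisfy
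$$\sum_{i=1}^N\big(1-\langle Ju_{i-1},u_i\rangle\big)\ge cN^{1-q}.$$

**Proof.** In the first case,
$$1-\langle Ju,u'\rangle\ge2-\|u+u'\|\ge2c\|u-u'\|^q,$$
and the triangle and Hölder inequalities give the claim.

In the second case, put $\Theta(a):=|a|^{p/2}\operatorname{sgn}a$. For real $a,b$,
$$(1-1/p)|a|^p+(1/p)|b|^p-b\,|a|^{p-1}\operatorname{sgn}a\ \ge\ c_p\,(\Theta(a)-\Theta(b))^2$$
with $c_p>0$. Indeed, both sides are continuous, homogeneous of degree $p$, and positive for $a\ne b$, and both are comparable to $(a-b)^2$ near $\pm(1,1)$. Integration gives, for unit vectors,
$$1-\langle Ju,u'\rangle\ge c_p\|\Theta(u)-\Theta(u')\|_{L_2}^2 .$$
This is a known type of remainder in Hölder's inequality; see Ref. 14. The Mazur map $\Theta$ is a uniform homeomorphism between the unit spheres of $L_p$ and $L_2$ (Ref. 15, Theorem 9.1). Hence, $\|\Theta(u_0)-\Theta(u_N)\|_{L_2}$ is bounded below in terms of $\epsilon$ and $p$. The triangle and Cauchy–Schwarz inequalities finish the proof. □

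**Theorem 3.1.** Let $\{x_n\}$ be a proximal sequence of a maximal monotone operator $A$. Then $r_n\to d(0,R(A))$ in each of the following cases:

(i) $X$ is a closed subspace of an $L_p$ space, $\{\lambda_n\}$ is nondecreasing, and (2) holds;

(ii) $X$ has modulus of convexity of power type $q$, $\{\lambda_n\}$ is nondecreasing, and $\sum(\lambda_n/t_n)^q=\infty$;

(iii) $d(0,R(A))=0$ and $\limsup\lambda_n/t_n>1/2$.

**Proof.** In all cases, $t_n\to\infty$. By Lemma 2.1, $r_n$ decreases to some $r\ge d(0,R(A))$. Suppose that this inequality is strict, and take $z^*\in Az$ with $\|z^*\|<r$. Put
$$u_n:=v_n/r_n,\qquad \bar u_n:=t_n^{-1}\sum_{k\le n}\lambda_ku_k .$$
Then $x_n=rt_n\bar u_n+o(t_n)$. Dividing $\langle-Jv_n-z^*,x_n-z\rangle\ge0$ by $rt_n$, we obtain
$$\limsup\,\langle Ju_n,\bar u_n\rangle\le\|z^*\|/r<1. \tag{6}$$

In case (iii), $\|z^*\|$ can be taken arbitrarily small. Since $\langle Ju_n,\bar u_n\rangle\ge2\lambda_n/t_n-1$, this contradicts (6).

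Consider cases (i) and (ii), with $q=2$ in (i). Put $D_i:=1-\langle Ju_i,u_{i+1}\rangle\geq0$. Lemma 2.1 gives $r_{i+1}\le r_i(1-D_i)$. Since $r>0$,
$$\sum D_i<\infty. \tag{7}$$

By (6), there is $\epsilon\in(0,1)$ with $\|\bar u_n-u_n\|>3\epsilon$ for large $n$. The indices $k$ with $t_k\le\epsilon t_n$ have total weight at most $\epsilon$ in $\bar u_n$. So they contribute at most $2\epsilon$ to $\|\bar u_n-u_n\|$. Consequently, for each large $n$, there is $k<n$ with
$$t_k>\epsilon t_n,\qquad\|u_k-u_n\|>\epsilon. \tag{8}$$

Given $m$, let $m'$ be the first index with $t_{m'}\ge t_m/\epsilon$. Since the parameters are nondecreasing,
$$(m'-m)\lambda_m\le t_{m'-1}-t_m+\lambda_m\le t_m/\epsilon .$$
For large $m$, apply (8) with $n=m'$. The resulting index satisfies $m<k<m'$, and Lemma 3.1 yields
$$(\lambda_m/t_m)^{q-1}\le C\sum_{m<i<m'}D_i,$$
with $C$ independent of $m$. Multiply by $\lambda_m/t_m$ and sum over large $m$. If $m<i<m'$, then $t_m>\epsilon t_i$. So the coefficient of $D_i$ in the resulting sum is at most $C\sum_{m<i}\lambda_m/(\epsilon t_i)\le C/\epsilon$. Thus, (7) implies $\sum(\lambda_m/t_m)^q<\infty$, a contradiction. □

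**Remark 3.1.** In case (i), $X^*$ is uniformly convex, and the closure of $R(A)$ is convex (Ref. 16). Therefore, $-Jv_n$ converges in norm to the element $y^*$ of least norm in this closure, and $x_n/t_n\to-J^{-1}y^*$. This is an analogue of Pazy's theorem for Hilbert spaces (Ref. 17).

**3.2. Divergent Sequences.** We first construct a curve satisfying continuous versions of (4)–(5), and then discretize it.

Let $E\neq\{0\}$ be a finite-dimensional smooth, strictly convex space such that $\ell_p(E)$ is not a Hilbert space. This means that $p\ne2$ or that $E$ is not Euclidean. The main case is $E=\mathbb R$, $p\neq2$. Let $\psi:E\to E^*$ be the derivative of $\|\cdot\|^p/p$. It is odd and continuous. It is not linear, since otherwise $p=2$ and $\|a\|^2=\langle\psi(a),a\rangle$ would be a quadratic form.

For a continuous real function $f$, put
$$\mathcal Mf(h):=\int_0^h\big(f(-\sigma)-f(\sigma)\big)\,d\sigma .$$
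Suppose that $f$ is a trigonometric polynomial involving only the frequencies $0$, $1$, and $l\ge2$, and that $f'(0)=0$. If $b$ is its coefficient of $\sin l\sigma$, then its coefficient of $\sin\sigma$ is $-lb$. Therefore,
$$\mathcal Mf(h)=(4b/l)\big[l^2\sin^2(h/2)-\sin^2(lh/2)\big]. \tag{9}$$
The bracket is positive for $h\notin2\pi\mathbb Z$, and it is comparable to $h^4$ near $0$.

**Lemma 3.2.** There is a smooth $\phi:\mathbb T\to E$ with $\int_{\mathbb T}\|\phi\|^p=1$ such that
$$\kappa(\sigma):=\int_{\mathbb T}\langle\psi(\phi(\theta)),\phi(\theta-\sigma)\rangle\,d\theta$$
involves only two frequencies $1$ and $l\geq 2$, satisfies $\kappa'(0)=0$, and has a positive coefficient of $\sin l\sigma$.

**Proof.** For some $a,a'\in E$, the function $\theta\mapsto\psi(a\cos\theta+a'\sin\theta)$ has a nonzero Fourier coefficient of some order $l\ge2$. Otherwise, having mean zero, it would always equal $\psi(a)\cos\theta+\psi(a')\sin\theta$. Taking $\theta=\pi/4$, first with $a'=0$ and then in general, would show that $\psi$ is additive, hence linear.

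For $w\in E$, put
$$\phi(\theta):=a\cos\theta+a'\sin\theta+\epsilon w\cos(l\theta+\alpha),\qquad F(\epsilon,\alpha):=(1/p)\int_{\mathbb T}\|\phi\|^p .$$
We can choose $w$ and $\alpha$ so that $\partial_\epsilon F(0,\alpha)\ne0$. This derivative changes sign when $\alpha$ is replaced by $\alpha+\pi$. Hence, for a small $\epsilon>0$, the periodic $C^1$ function $F(\epsilon,\cdot)$ is not constant. Choose now $\alpha$ with $\partial_\alpha F(\epsilon,\alpha)<0$.

The function $\kappa$ involves only the frequencies $1$ and $l$. Its coefficient of $\sin l\sigma$ is
$$\epsilon\int_{\mathbb T}\langle\psi(\phi(\theta)),w\rangle\sin(l\theta+\alpha)\,d\theta=-\partial_\alpha F>0 .$$
By Hölder's inequality, $\kappa$ is maximal at $0$, so $\kappa'(0)=0$. Finally, normalize $\phi$. □

Let $Z:=L_p(\mathbb T\times\mathbb R;E)$. Its duality mapping is norm-to-norm continuous, and $Ju=\psi\circ u$ for unit vectors $u$.

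**Lemma 3.3.** There are unit vectors $u(t)\in Z$, $t>0$, and constants $c,C>0$ such that $K(s,t):=\langle Ju(s),u(t)\rangle$ has the following properties:

(a) $\|u(s)-u(t)\|\le C|\log(t/s)|$ and $|\partial_tK(s,t)|\le C|\log(t/s)|/t$;

(b) $\int_s^t\big(K(s,\tau)-K(t,\tau)\big)d\tau\ge ct(1-s/t)^4$, for $0<s<t$;

(c) $\int_0^tK(t,\tau)\,d\tau\le-ct$;

(d) each $u(t)$ has compact support, and this support leaves every compact set as $t\to\infty$.

**Proof.** Take a smooth even function $\chi\ge0$ which is supported in $[-1,1]$, is nonincreasing on $[0,\infty)$, and satisfies $\int\chi^p=1$. Put
$$g(\sigma):=\int\chi(\zeta)^{p-1}\chi(\zeta-\sigma)\,d\zeta .$$
Then $g$ is smooth, even, and supported in $[-2,2]$. It is nonincreasing on $[0,\infty)$, being a superposition of convolutions of indicators of symmetric intervals. Moreover, $g(0)=1$, and $g(\sigma)<1$ for $\sigma\neq0$ by the equality case of Hölder's inequality.

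For $L>0$, define
$$U(\sigma)(\theta,\zeta):=\phi(\theta+\sigma)\,\chi(\zeta+\sigma/L),\qquad\Lambda(\sigma):=\kappa(\sigma)g(\sigma/L).$$
The curve $U$ is Lipschitz and consists of unit vectors. We have $\langle JU(\sigma),U(\sigma')\rangle=\Lambda(\sigma-\sigma')$ and $\Lambda'(0)=0$. Integration by parts gives
$$\mathcal M\Lambda(h)=\mathcal M\kappa(h)\,g(h/L)-L^{-1}\int_0^h\mathcal M\kappa(\sigma)\,g'(\sigma/L)\,d\sigma. \tag{10}$$
By (9), both terms are nonnegative. The second is positive for every $h>0$, and the first is comparable to $h^4$ near $0$. Hence, for some $c_L>0$,
$$\mathcal M\Lambda(h)\ge c_Lh^4,\qquad0\le h\le2L. \tag{11}$$

Put $I_-:=\int_{-2L}^0\Lambda$ and $I_+:=\int_0^{2L}\Lambda$. As $L\to\infty$, we have $I_-+I_+\to0$, because $\kappa$ has mean zero and $g$ is smooth. By (10) and the Riemann–Lebesgue lemma,
$$I_--I_+=-\int_0^2\mathcal M\kappa(L\sigma)\,g'(\sigma)\,d\sigma$$
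tends to the mean value of $\mathcal M\kappa$, which is positive. Fix $L$ so large that $I_+<0<I_-$.

For $\nu\in(0,1]$, put $u(t):=U(\nu^{-1}\log t)$. Then $K(s,t)=\Lambda(\nu^{-1}\log(s/t))$, and (a) and (d) follow. Substitute $s=te^{-\nu h}$ and $\tau=te^{-\nu\sigma}$. The integral in (b) becomes $\nu tW_\nu(h)$, where
$$W_\nu(h):=\int_0^h\big(\Lambda(\sigma-h)-\Lambda(\sigma)\big)e^{-\nu\sigma}d\sigma .$$
Since $\Lambda'(0)=0$, the difference in the integrand is $O(h^2)$. Thus, $|W_\nu(h)-\mathcal M\Lambda(h)|\le C_L\nu h^4$. By (11), for small $\nu$, we get $W_\nu(h)\ge c_Lh^4/2$ on $[0,2L]$. For $h\ge2L$ and small $\nu$,
$$W_\nu(h)=e^{-\nu h}\int_{-2L}^0\Lambda(\sigma)e^{-\nu\sigma}d\sigma-\int_0^{2L}\Lambda(\sigma)e^{-\nu\sigma}d\sigma\ge|I_+|/2 .$$
Fix such a $\nu$. As $\min\{h,1\}\ge1-s/t$, this proves (b). The integral in (c) equals $\nu t\int_0^{2L}\Lambda(\sigma)e^{-\nu\sigma}d\sigma$, which is at most $\nu tI_+/2$ for small $\nu$. □

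**Theorem 3.2.** Suppose that $X$ contains an isometric copy of $\ell_p(E)$, where $E$ is finite-dimensional and $\ell_p(E)$ is not a Hilbert space. Let $\lambda_n>0$ satisfy
$$t_n\to\infty,\qquad\sum(\lambda_n/t_n)^2<\infty .$$
Then some sharp maximal monotone operator has a proximal sequence with
$$\inf_{n\geq1}\|x_n\|/t_n>0,\qquad\inf_{n\geq1} r_n>0 .$$

**Proof.** Let $u,K,c,C$ be as in Lemma 3.3, and put $\xi(t):=\int_0^tu(\tau)d\tau$. For $T>0$, with $t_0:=0$, let
$$s_n:=T+t_n,\qquad\delta_n:=\lambda_n/s_{n-1},\qquad\Sigma:=\sum\delta_n^2 .$$
Since $t_{n-1}/t_n\to1$, dominated convergence gives $\Sigma\to0$ as $T\to\infty$. Set $B:=8C+4$ and
$$\rho_n:=1-B\sum_{k\le n}\delta_k^2,\qquad v_n:=\rho_nu(s_n),\qquad x_n:=\xi(T)+\sum_{k\le n}\lambda_kv_k .$$
Below, $T$ is taken large; in particular, $\rho_n\ge1/2$. Put $\omega:=B\Sigma+C\sqrt\Sigma$, which tends to zero as $T\to\infty$. By (a),
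$$\|v_k-u(\tau)\|\le\omega\ \text{ for }\tau\in[s_{k-1},s_k],\qquad\|Jv_k-Ju(s_k)\|\le\omega. \tag{12}$$
Thus, $\|x_n-\xi(s_n)\|\le\omega s_n$. For large $T$, property (c) gives
$$\langle Jv_n,x_n\rangle\le-cs_n+2\omega s_n\le-cs_n/2,\qquad\|x_n\|\le s_n. \tag{13}$$

We claim that, for large $T$,
$$M_{mn}\ge\delta_{m+1}^2(s_n-s_m),\qquad1\le m<n. \tag{14}$$
Write $s=s_m$, $t=s_n$, and $h=t-s$. Fix $\gamma\in(0,1]$ with $C\log(1+\gamma)\le1/4$.

*Case 1: $t\ge(1+\gamma)s$.* By (b) and (12),
$$M_{mn}\ge c\,[\gamma/(1+\gamma)]^4h-4\omega h .$$
For large $T$, this is at least $\Sigma h$, which gives (14).

*Case 2: $t<(1+\gamma)s$.* Put
$$G(\tau):=K(s,\tau)-K(t,\tau),\qquad D:=\sum_{m<k\le n}\delta_k^2 .$$
By (a), we have $3/4\le K\le1$ on $[s,t]^2$. Also, $|G|\le1/4$ and $|G'|\le2Ch/s^2$ on $[s,t]$. All sums below run over $m<k\le n$. Since $\int_s^tG\ge0$ and $\lambda_k\le2s\delta_k$,
$$\sum\lambda_kG(s_k)\ge-(Ch/s^2)\sum\lambda_k^2\ge-4ChD .$$
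Using $0\le\rho_k-\rho_n\le\rho_m-\rho_n=BD$, we obtain
$$\begin{aligned}M_{mn}&=\rho_n\sum\lambda_k\rho_kG(s_k)+BD\sum\lambda_k\rho_kK(s,s_k)\\&\ge\rho_n\big(-4ChD-BDh/4+3BDh/4\big)=2\rho_nhD .\end{aligned}$$
This proves (14) in the second case.

It remains to pass from $Z$ to $\ell_p(E)$. Choose a nonincreasing positive sequence
$$\epsilon_n\le\min\{\delta_{n+1}^2/6,\ c/16,\ 1\}.$$
Take simple functions $\tilde v_n$, vanishing outside the support of $v_n$, and a simple function $\tilde x_0$ such that
$$\|\tilde v_n-v_n\|\le\epsilon_n,\qquad\|J\tilde v_n-Jv_n\|\le\epsilon_n,\qquad\|\tilde x_0-x_0\|\le\epsilon_1T .$$
Put $\tilde x_n:=\tilde x_0+\sum_{k\le n}\lambda_k\tilde v_k$. This replacement changes $M_{mn}$ by at most $6\epsilon_m(s_n-s_m)$, so (4) follows from (14). It changes $\langle Jv_n,x_n\rangle$ by at most $3\epsilon_1s_n$. Hence, by (13),
$$\langle J\tilde v_n,\tilde x_n\rangle\le-cs_n/4,\qquad\|\tilde x_n\|\le2s_n,\qquad\|\tilde v_n\|\le2 .$$
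These inequalities give (5) with $\eta=c/8$, and also $\|\tilde x_n\|\ge cs_n/8$.

By (d), only finitely many of the $\tilde v_n$ are nonzero on each strip $\mathbb T\times[j,j+1)$. So, up to null sets, $\tilde x_0$ and all the $\tilde v_n$ are constant on the cells of one countable partition into sets of finite positive measure. The elements of $Z$ that are constant on these cells form a space isometric to $\ell_p(E)$. Embed it in $X$ and apply Lemma 2.2. The bound on the residuals follows from (3). □

**3.3. The Criterion.** We can now state the main result.

**Theorem 3.3.** Let $p\ne2$, and let $X$ be a closed subspace of an $L_p$ space which contains an isometric copy of $\ell_p$. For a nondecreasing positive sequence $\{\lambda_n\}$, the following assertions are equivalent:

(a) $\sum(\lambda_n/t_n)^2=\infty$;

(b) every proximal sequence of every maximal monotone operator $A$ satisfies $r_n\to d(0,R(A))$;

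(c) every proximal sequence of every well-posed maximal monotone inclusion satisfies $d(x_n,S)\to0$;

(d) every proximal sequence of every sharp maximal monotone operator is bounded.

**Proof.** Theorem 3.1(i) gives (a)⇒(b). Since $d(0,Ax_n)\le r_n$, (b) implies (c). Sharp operators generate well-posed inclusions with $S=\{0\}$, so (c) implies (d). Finally, $t_n\to\infty$, and Theorem 3.2 with $E=\mathbb R$ gives (d)⇒(a). □

The theorem covers every infinite-dimensional $L_p$ space, $p\neq2$, including $\ell_p$. It also covers the Sobolev spaces $W^{k,p}$ on nonempty open subsets of $\mathbb R^d$, with the norm $(\sum_{|\alpha|\le k}\|\partial^\alpha u\|_p^p)^{1/p}$. In each case, disjointly supported unit vectors span a copy of $\ell_p$.

**Example 3.1.** For $\lambda_n=n^a$, $a\ge0$, we have $\lambda_n/t_n\sim(a+1)/n$, so (a) fails. For $\lambda_n=\exp(n^\alpha)$, $0<\alpha<1$, we have $\lambda_n/t_n\sim\alpha n^{\alpha-1}$, so (a) holds exactly when $\alpha\ge1/2$. It also holds for $\alpha\geq1$.

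**Example 3.2.** Let $E$ be $\mathbb R^2$ with the $\ell_s$ norm, $1<s<2$, and let $X=\ell_2(E)$. The inequality
$$\|a+b\|^2+\|a-b\|^2\ge2\|a\|^2+2(s-1)\|b\|^2 \tag{15}$$
holds in every $L_s$ space (Ref. 18), and it passes to $X$ by summation. Thus, $X$ has modulus of convexity of power type 2. By Theorems 3.1(ii) and 3.2, assertions (a)–(d) are equivalent in $X$ too. Letting $s\to2$, we see that criterion (2) governs norms on $\ell_2$ which are arbitrarily close to the Hilbert norm.

**Remark 3.2.** The phenomenon does not occur in minimization. If $A=\partial f$, with $f$ proper, lower-semicontinuous, convex, and bounded below, then $\lambda_nr_n^2\le f(x_{n-1})-f(x_n)$. Hence, $r_n\to0$ whenever $t_n\to\infty$.

## 4. A Finite-Dimensional Example

The curve of Lemma 3.3 moves through infinitely many coordinates. For a constant parameter, a different construction works in dimension five. The iterates follow a slowly widening helix and drift along its axis away from the solution.

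**Theorem 4.1.** Let $p\ne2$, and let $X\subset L_p(\mathbb T)$ be the five-dimensional space of real trigonometric polynomials of degree at most 2. For every constant parameter $\lambda>0$, some sharp maximal monotone operator on $X$ has a proximal sequence with $\inf_{n\geq1}\|x_n\|/n>0$ and $\inf_{n\geq1} r_n>0$.

**Proof.** After rescaling the operator, we may take $\lambda=1$. Let $e$ be the constant function 1. Let $\langle e^*,w\rangle=\bar w$ be the mean of $w$, and let $R_\theta w:=w(\cdot+\theta)$. The isometries $R_\theta$ preserve $e$ and $e^*$. Here, $\psi(a)=|a|^{p-1}\operatorname{sgn}a$.

*Step 1.* We find $w_0\in X$ such that
$$\bar w_0>0,\qquad\langle Jw_0,e\rangle<0, \tag{16}$$
and such that $\sigma\mapsto\langle Jw_0,R_{-\sigma}w_0\rangle$ has a positive coefficient of $\sin2\sigma$.

The derivative of $\int_{\mathbb T}\psi(\cos\theta+\epsilon\cos2\theta)\,d\theta$ at $\epsilon=0$ is
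$$(p-1)\int_{\mathbb T}|\cos\theta|^{p-2}\cos2\theta\,d\theta=\frac{(p-1)(p-2)}p\int_{\mathbb T}|\cos\theta|^{p-2}d\theta\ne0 .$$
For $p<2$, the difference quotients are dominated by a multiple of $|\cos\theta|^{p-2}$, which justifies the differentiation. Fix $\epsilon>0$ for which the original integral is nonzero. Put
$$w(\theta):=a+\cos\theta+\epsilon\cos(2\theta+\alpha),\qquad F(a,\alpha):=\|w\|^p/p,\qquad f(\alpha):=\partial_aF(0,\alpha).$$
Then $f(0)\ne0$ and $f(\alpha+\pi)=-f(\alpha)$.

Suppose that $\partial_\alpha F$ vanishes on the open set $\{a>0,\ \partial_aF<0\}$. Near any $\alpha$ with $f(\alpha)<0$, the function $F$ is then independent of $\alpha$ for small $a\geq0$. So $f$ is locally constant on $\{f<0\}$. By continuity and connectedness, $f$ is constant, which is impossible.

Thus, at some point we have $a>0$, $\partial_aF<0$, and $\partial_\alpha F\ne0$. Since $F$ is even in $\alpha$, we may assume that $\partial_\alpha F<0$. Let $w_0$ be the corresponding polynomial. Then (16) holds. As in Lemma 3.2, the coefficient in question is a positive multiple of $-\partial_\alpha F$.

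*Step 2.* For small $\beta\ge0$, put
$$w_\beta:=J^{-1}(Jw_0-\beta e^*),\qquad\kappa_\beta(\sigma):=\langle Jw_0,R_{-\sigma}w_\beta\rangle .$$
The map $\beta\mapsto w_\beta$ is Lipschitz. For $p<2$, this follows from (15), which makes $J$ strongly monotone. For $p>2$, the function $\frac12\|\cdot\|^2$ is $C^2$ near $w_0$. By the Cauchy–Schwarz inequality, its Hessian at $w_0$ in a direction $z\ne0$ is at least $\|w_0\|^{2-p}\int|w_0|^{p-2}z^2>0$. So the inverse function theorem applies.

From now on, $c$ and $C$ denote positive constants depending only on $p$ and $w_0$. Since
$$\kappa_\beta(\sigma)=\langle Jw_\beta,R_{-\sigma}w_\beta\rangle+\beta\bar w_\beta$$
is maximal at $\sigma=0$, we have $\kappa_\beta'(0)=0$. By (9) with $l=2$ and by continuity, for small $\beta$,
$$\mathcal M\kappa_\beta(h)\ge c\sin^4(h/2),\qquad\bar w_\beta\ge c. \tag{17}$$

Let $N$ be a large integer. For $t\ge N$ and $n\ge N$, define
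$$\theta(t):=3t^{1/3},\qquad\beta(t):=N^{-1/10}-t^{-1/10},$$
$$v_n:=R_{\theta(n)}w_{\beta(n)},\qquad x_n:=Ne+\sum_{N<k\le n}v_k .$$

*Step 3.* We need a summation estimate. Let $N\le m<n$ and $\Delta:=\theta(n)-\theta(m)$. Let $G(\beta,\theta)$ be a trigonometric polynomial in $\theta$ of degree at most 2 and mean zero. Suppose that its coefficients are bounded by $\Gamma$ and are $\Gamma$-Lipschitz in $\beta$. Put
$$H(\beta,\theta):=\int_{\theta(m)}^\theta G(\beta,\vartheta)\,d\vartheta .$$
Let $\Gamma'$ bound $|H|$ and its Lipschitz constant in $\beta$ for $\theta\in[\theta(m),\theta(n)]$. Because $G$ has mean zero, $\Gamma'=C\Gamma$ is always admissible. We claim that
$$\Big|\sum_{m<k\le n}G(\beta(k),\theta(k))-n^{2/3}H(\beta(n),\theta(n))\Big|\le C\Gamma\Delta+C\Gamma'n^{1/3}\Delta. \tag{18}$$
Indeed, since $\beta'\le\theta'$, the sum differs from $\int_m^nG(\beta(t),\theta(t))\,dt$ by at most $C\Gamma\Delta$. Next, $t^{2/3}\theta'(t)=1$ and $t^{2/3}\beta'(t)\le t^{-1/3}$. Hence, almost everywhere, the derivative of $t^{2/3}H(\beta(t),\theta(t))$ differs from $G(\beta(t),\theta(t))$ by at most $2\Gamma't^{-1/3}$. Integrating, and using $n^{2/3}-m^{2/3}\le n^{1/3}\Delta$, gives (18).

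*Step 4.* We verify (4) for $N\le m<n$. By the definition of $w_\beta$,
$$\langle Jv_n,v_k\rangle=\kappa_{\beta(k)}(\theta(n)-\theta(k))-\beta(n)\bar w_{\beta(k)} .$$
Therefore,
$$M_{mn}=\sum_{m<k\le n}G(\beta(k),\theta(k))+(\beta(n)-\beta(m))\sum_{m<k\le n}\bar w_{\beta(k)}, \tag{19}$$
where
$$G(\beta,\theta):=\kappa_\beta(\theta(m)-\theta)-\kappa_\beta(\theta(n)-\theta).$$

Put $\delta:=d(\Delta,2\pi\mathbb Z)\leq\Delta$. We can take $\Gamma=C\delta$. If $\Delta\le1$, then $\kappa'_\beta(0)=0$ shows that $G$ and its Lipschitz constant in $\beta$ are $O(\Delta^2)$ on $[\theta(m),\theta(n)]$. So, in all cases, we can take $\Gamma'=C\delta\min\{1,\Delta\}^2$. By (17),
$$H(\beta(n),\theta(n))=\mathcal M\kappa_{\beta(n)}(\Delta)\ge c\delta^4 .$$
Since $n-m\ge n^{2/3}\Delta/3$, the last term of (19) is at least $c(n-m)^2n^{-11/10}\ge cn^{7/30}\Delta^2$. Thus, (18) gives
$$M_{mn}\ge cn^{2/3}\delta^4-Cn^{1/3}\delta\Delta\min\{1,\Delta\}^2+(cn^{7/30}-C)\Delta^2 .$$
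If $\Delta\le1$, then $\delta=\Delta$, and the right side is nonnegative for large $N$. If $\Delta\ge1$, Young's inequality gives
$$Cn^{1/3}\delta\Delta\le cn^{2/3}\delta^4+C'n^{2/9}\Delta^{4/3}.$$
Since $2/9<7/30$, we again obtain $M_{mn}\ge0$ for large $N$.

*Step 5.* Apply (18), with $m=N$, to the coordinates of $R_\theta w_\beta-\bar w_\beta e$. Together with (17), this gives
$$\|x_n-a_ne\|\le Cn^{2/3},\qquad a_n:=N+\sum_{N<k\le n}\bar w_{\beta(k)}\ge cn .$$
By (16), $\langle Jv_n,e\rangle=\langle Jw_0,e\rangle-\beta(n)\le-c$. Hence, for large $N$,
$$\langle Jv_n,x_n\rangle\le-cn,\qquad cn\le\|x_n\|\le Cn .$$
This proves (5). Apply Lemma 2.2 to $x_N,x_{N+1},\dots$, and then use (3). □

**Remark 4.1.** For $p=4$, the mean of $w^4$ equals its mean over nine equally spaced points. So $X$ embeds isometrically in $\mathbb R^9$ with the $\ell_4$ norm, and the conclusion of Theorem 4.1 holds in that space as well.

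## 5. Application to Staircase Iteration

We use the staircase scheme of Ref. 1, allowing the proximal parameter to vary within each stair. Let $\pi_n\to\pi^*$, and suppose that each $A_n:=\tilde A(\cdot,\pi_n)$ has a zero. Fix parameters $\{\lambda_k\}$, positive tolerances $\epsilon_n\to0$, and a point $z_0$. On the $n$th stair, run (1) for $A_n$ from $z_{n-1}$ with parameters $\lambda_1,\lambda_2,\dots$. Stop at the first $k$ with $r_k\le\epsilon_n$, and call the resulting point $z_n$.

**Theorem 5.1.**

(i) Suppose that $X$ and $\{\lambda_k\}$ satisfy one of the conditions of Theorem 3.1. For example, take $\lambda_k=3^k$ in any reflexive, smooth, strictly convex space. Then every stair is finite. If the inclusion for $A$ is well-posed by perturbations, then $d(z_n,S)\to0$.

(ii) Suppose that $X$ and $\{\lambda_k\}$ satisfy the assumptions of Theorem 3.2 or Theorem 4.1. Then there are a problem well-posed by perturbations, a sequence $\pi_n\to\pi^*$ as above, and a point $z_0$ such that the first stair never ends when $\epsilon_1$ is sufficiently small.

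**Proof.** (i) By Theorem 3.1, $r_k\to0$ on each stair. Moreover, $d(0,A_nz_n)\le\epsilon_n$, so Definition 2.1 applies.

(ii) Take the sharp operator and the initial point given by the theorem in question. Use $\tilde A(x,\pi)=Ax-\pi$ and $\pi_n=0$, and choose $\epsilon_1<\inf r_k$. □

In particular, in the spaces of Theorem 3.3 and for nondecreasing parameters, the staircase method is always well defined and convergent on problems well-posed by perturbations if and only if (2) holds.

## 6. Conclusions

Well-posedness passes from a maximal monotone inclusion to its resolvent equation in reflexive spaces (Ref. 1), but it does not ensure that the resolvent iteration converges. In infinite-dimensional $L_p$ spaces, $p\ne2$, the additional requirement on nondecreasing parameters is exactly (2) (Theorem 3.3). With a constant parameter, divergence occurs already in dimension five (Theorem 4.1). Sufficiently fast growth of the parameters makes the staircase method convergent for problems well-posed by perturbations in every reflexive, smooth, strictly convex space, provided that the approximating problems have solutions (Theorem 5.1).

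Monotonicity of the parameters is used only in Theorem 3.1(i)–(ii). We have not determined whether (2) remains sufficient without it, nor whether the exponent $q>2$ in Theorem 3.1(ii) is optimal over all spaces of that power type.

## References

1. Lemaire, B., Ould Ahmed Salem, C., and Revalski, J. P., *Well-Posedness by Perturbations of Variational Problems*, Journal of Optimization Theory and Applications, Vol. 115, pp. 345–368, 2002.
2. Zolezzi, T., *Extended Well-Posedness of Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 91, pp. 257–268, 1996.
3. Rockafellar, R. T., *Monotone Operators and the Proximal Point Algorithm*, SIAM Journal on Control and Optimization, Vol. 14, pp. 877–898, 1976.
4. Brézis, H., and Lions, P. L., *Produits Infinis de Résolvantes*, Israel Journal of Mathematics, Vol. 29, pp. 329–345, 1978.
5. Kassay, G., *The Proximal Points Algorithm for Reflexive Banach Spaces*, Studia Universitatis Babeş-Bolyai, Mathematica, Vol. 30, pp. 9–17, 1985.
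6. Kido, K., *Strong Convergence of Resolvents of Monotone Operators in Banach Spaces*, Proceedings of the American Mathematical Society, Vol. 103, pp. 755–758, 1988.
7. Matsushita, S., and Xu, L., *On Convergence of the Proximal Point Algorithm in Banach Spaces*, Proceedings of the American Mathematical Society, Vol. 139, pp. 4087–4095, 2011.
8. Burachik, R. S., and Scheimberg, S., *A Proximal Point Method for the Variational Inequality Problem in Banach Spaces*, SIAM Journal on Control and Optimization, Vol. 39, pp. 1633–1649, 2001.
9. Ohsawa, S., and Takahashi, W., *Strong Convergence Theorems for Resolvents of Maximal Monotone Operators in Banach Spaces*, Archiv der Mathematik, Vol. 81, pp. 439–445, 2003.
10. Luque, J., *A Nonlinear Proximal Point Algorithm*, Proceedings of the 26th IEEE Conference on Decision and Control, pp. 816–817, 1987.
11. Laude, E., and Patrinos, P., *Anisotropic Proximal Point Algorithm*, Preprint, arXiv:2312.09834.
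12. Browder, F. E., *Nonlinear Maximal Monotone Operators in Banach Space*, Mathematische Annalen, Vol. 175, pp. 89–113, 1968.
13. Rockafellar, R. T., *On the Maximality of Sums of Nonlinear Monotone Operators*, Transactions of the American Mathematical Society, Vol. 149, pp. 75–88, 1970.
14. Aldaz, J. M., *A Stability Version of Hölder's Inequality*, Journal of Mathematical Analysis and Applications, Vol. 343, pp. 842–852, 2008.
15. Benyamini, Y., and Lindenstrauss, J., *Geometric Nonlinear Functional Analysis*, Vol. 1, American Mathematical Society, Providence, Rhode Island, 2000.
16. Rockafellar, R. T., *On the Virtual Convexity of the Domain and Range of a Nonlinear Maximal Monotone Operator*, Mathematische Annalen, Vol. 185, pp. 81–90, 1970.
17. Pazy, A., *Asymptotic Behavior of Contractions in Hilbert Space*, Israel Journal of Mathematics, Vol. 9, pp. 235–240, 1971.
18. Ball, K., Carlen, E. A., and Lieb, E. H., *Sharp Uniform Convexity and Smoothness Inequalities for Trace Norms*, Inventiones Mathematicae, Vol. 115, pp. 463–482, 1994.
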